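# Sparse versus Gaussian Random Projection: The Sparsity Threshold for Linear Classification of Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many nonzero entries per row a random $\{0,\pm1\}$ matrix needs in order to be as good for classification as a Gaussian matrix. We consider binary labels and measure a projection by the smallest zero-one error of a linear classifier on the projected data. No assumption is made on the data distribution. Let $n$ be the data dimension and $m\le n$ the Gaussian projection dimension, with $m\to\infty$. We prove that if each row has $k\gg n/\sqrt m$ random signs in random positions, then $(1+o(1))m$ rows achieve the Gaussian error up to $o(1)$, with high probability, on every distribution. When $n/m\to\infty$, this condition on $k$ is also necessary. The comparison is one-sided: if $k,m=o(n)$, there are distributions on which the sparse error tends to $0$ and the Gaussian error tends to $1/2$. Finally, after one randomized Hadamard or cosine transform, $k\gg(n/m)\log^4m$ suffices for the same guarantee.

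## 1 Introduction

Random projection reduces the dimension of data before a classifier is trained. Gaussian matrices are the standard benchmark, but sparse matrices with entries in $\{0,\pm1\}$ are much cheaper to store and apply (Achlioptas, 2003; Li et al., 2006). Anonymous (n.d.) asked for the smallest number of nonzero entries per row that retains the best, or nearly the best, classification performance. That work computes the expected $\ell_1$ distance between projected points for two data models with independent coordinates, and reports experiments in which sparse matrices match or beat dense ones. The link from distance to classification error is left to a heuristic. Here we study the error itself.

Earlier theory follows three main lines.

The first preserves geometry, through sparse Johnson–Lindenstrauss maps (Kane & Nelson, 2014) or sparse subspace embeddings (Chenakkod et al., 2024; Heidary, 2026). Such guarantees control classification when the data have a large margin or low rank (Arriaga & Vempala, 2006; Paul et al., 2014; McVay et al., 2022). Kapralov et al. (2016) simulate a Gaussian map on a fixed subspace using a sparse sketch with polynomially more rows.

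The second line treats classification directly. Kabán & Durrant (2017) bound the zero-one error through label-flipping probabilities, and Bandeira et al. (2014) study when Gaussian projection keeps convex classes disjoint. These results do not compare the optimal errors of two ensembles on the same arbitrary distribution.

The third line, universality, is closest to this paper. Oymak & Tropp (2018) show that the embedding dimension of a spherically convex set is the same, up to $o(n)$, for matrices with independent, symmetric, standardized entries having bounded moments. This covers a constant density of nonzero entries. Montanari & Saeed (2022) prove universality for empirical risk minimization with regular losses, over parameter sets on which a central limit theorem holds. Our problem falls outside both settings. The zero-one loss is discontinuous and nonconvex, the data may be arbitrarily ill-conditioned, and a few features may carry all the signal. Also, $n/m$ may be unbounded and the density may tend to zero.

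Our contributions, all for the optimal error of binary linear classifiers, are as follows.

- **A sufficient sparsity.** For $m\le n$ and $k\ge C(\varepsilon)n/\sqrt m$, a sparse matrix with $(1+\varepsilon)m$ rows has error at most that of an $m$-row Gaussian matrix plus $\varepsilon$. This holds with probability $1-\varepsilon$ for each distribution (Theorem 1). To our knowledge, it is new even for dense sign matrices. On some distributions the sparse matrix is far better (Property 1).
- **A matching converse.** For $k\le Cn/\sqrt m$, with $m$ and $n/m$ large in terms of $C$, the guarantee fails on a simple Gaussian or Gaussian mixture model (Theorem 2).
- **A sparser preconditioned map.** After a randomized Hadamard or cosine transform, $k\ge C(\varepsilon)(n/m)\log^4m$ suffices for large $m\le n$ (Theorem 3).

## 2 Problem Formulation

We specify the matrices, the data and the error criterion in turn. All proofs are in Appendix A.

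**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $S^{m-1}$ for the unit sphere, and $\Phi$ for the standard normal distribution function. The orthogonal projector onto a subspace $V$ is $\Pi_V$. For an index set $J$, $x_J$ is a subvector and $A_J$ is a column submatrix.

### 2.1 The distribution of the matrices

**Definition 1.** Let $1\le k\le n$ and $p=k/n$. A *$k$-sparse matrix* $R$ with $n$ columns has independent rows. Each row has exactly $k$ nonzero entries, at uniformly random positions, equal to $\pm p^{-1/2}$ with independent fair signs.

Up to scaling, this is the ensemble of Anonymous (n.d.). We also use the *Bernoulli matrix* $B$ of density $p$, whose entries are independent, equal $\pm p^{-1/2}$ with probability $p/2$ each, and are zero otherwise. Throughout, $G$ is an independent $m\times n$ standard Gaussian matrix.

### 2.2 The distribution of the data

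A labeled point $(x,y)$ is drawn from an arbitrary probability distribution $P$ on $\mathbb R^n\times\{\pm1\}$. It may depend on $m,n,k$, but not on the realized matrices.

### 2.3 The classification error model

For a matrix $A$ with $n$ columns, define

$$L_P(A)=\inf_{v,b}\ P\{y\,(v^\top Ax+b)\le0\}.\tag{1}$$

**Definition 2.** Consider a sequence $(m,n,k)$ with $m\to\infty$. The $k$-sparse ensemble is *lossless* if, for every fixed $\varepsilon>0$, the matrix $R$ with $\lceil(1+\varepsilon)m\rceil$ rows satisfies

$$\inf_P\ \Pr\{L_P(R)\le L_P(G)+\varepsilon\}\to1 .$$

## 3 The Sufficient Sparsity for Arbitrary Data

### 3.1 Theoretical analysis

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $C$ with the following property. Let $m\le n$ and $Cn/\sqrt m\le k\le n$, and let $R$ be $k$-sparse with $\lceil(1+\varepsilon)m\rceil$ rows. Then, for every distribution $P$,*

$$\Pr\{L_P(R)\le L_P(G)+\varepsilon\}\ge1-\varepsilon.\tag{2}$$

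*The same holds for the Bernoulli matrix of density $k/n$.*

**Remarks on Theorem 1.**

- The sufficient density is $C/\sqrt m$, whatever the value of $n$. For large $m$, this includes dense sign matrices and those of Achlioptas (2003).
- Empirical risk minimization on $O_\varepsilon(m)$ projected samples attains $L_P(R)+\varepsilon$ with high probability. It therefore competes with every linear classifier on the Gaussian projection, however that classifier was trained.
- The proof has two main parts. An interpolation argument shows that the sparse row space approximately contains a good classifier. Approximation alone is insufficient, because there is no margin. We show, however, that on a sample of size $O(m)$, every classifier in the Gaussian row space is sensitive to only about $m$ directions. The additional rows let us cancel the approximation error exactly in those directions.

### 3.2 Strict improvement over Gaussian matrices

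The inequality in (2) cannot be reversed.

**Property 1.** *Let $m<n$ and $1\le k\le n$, and let $R$ be $k$-sparse with $m$ rows. There is a distribution $P$ such that, with probability at least $1-2^{1-m}$,*

$$L_P(R)\le\frac{k}{2n}\qquad\text{and}\qquad L_P(G)\ge\frac12-\frac{m}{2n}.$$

Suppose that $m\ll n$ and $n/\sqrt m\ll k\ll n$. Then sparse projection is asymptotically never worse than Gaussian projection, in the sense of Definition 2. On some distributions it is nearly perfect, while Gaussian projection leaves a linear classifier near chance level.

## 4 The Necessary Sparsity

**Theorem 2.** *For every $C>0$ there is $\varepsilon>0$ with the following property. Let $m\ge1/\varepsilon$, $n\ge m/\varepsilon$ and $1\le k\le\min\{n,Cn/\sqrt m\}$. Let $R$ be $k$-sparse with $\lceil(1+\varepsilon)m\rceil$ rows. Then some distribution $P$ satisfies*

$$\Pr\{L_P(R)>L_P(G)+\varepsilon\}\ge0.99.\tag{3}$$

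Theorems 1 and 2 together locate the threshold.

**Corollary 1.** *If $m\to\infty$ and $n/m\to\infty$, the $k$-sparse ensemble is lossless if and only if $k\sqrt m/n\to\infty$.*

**Remarks on Theorem 2.**

- Two columns of $R$ share about $mp^2$ nonzero positions on average. The threshold is where this number diverges. Below it, the interference between an informative feature and a noise feature is not Gaussian, and retraining cannot remove the resulting loss.
- The hard distributions are simple. For very sparse matrices we use two Gaussian classes. Otherwise we use one informative two-point feature and independent noise features from a symmetric three-component Gaussian mixture. The latter two families are those considered by Anonymous (n.d.).
- Since $n/\sqrt m\ge\sqrt n$, a fixed number of nonzero entries per row is not lossless in the regime of Corollary 1. This does not conflict with the experiments of Anonymous (n.d.), which concern particular datasets of moderate dimension.

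## 5 The Sufficient Sparsity after Preconditioning

Theorem 2 exploits a signal carried by few coordinates. The preconditioner of Ailon & Chazelle (2009) removes this obstruction. Let $U$ be an orthogonal $n\times n$ matrix with $|U_{ij}|\le\sqrt{2/n}$, such as the normalized Hadamard or discrete cosine matrix. Let $D$ be diagonal with independent random signs.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $C$ with the following property. Let $C\le m\le n$ and $C(n/m)\log^4m\le k\le n$, and let $R$ be $k$-sparse with $\lceil(1+\varepsilon)m\rceil$ rows. Then, for every distribution $P$,*

$$\Pr\{L_P(RUD)\le L_P(G)+\varepsilon\}\ge1-\varepsilon.$$

**Remarks on Theorem 3.** With a fast transform $U$ and the smallest permitted $k$, the map costs $O_\varepsilon(n\log n+n\log^4m)$ operations per point. At a fixed projection ratio $m/n$, polylogarithmically many nonzero entries per row suffice.

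## 6 Conclusion

For binary linear classification with $m\to\infty$ and $n/m\to\infty$, random $k$-sparse matrices match Gaussian matrices on every distribution exactly when $k\gg n/\sqrt m$. The results concern the optimal zero-one error and do not address the cost of minimizing it. The constants have not been optimized. We leave open the corresponding threshold for nearest neighbor rules, and whether the converse holds at ratios such as $m/n=1/2$.

## References

D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. Syst. Sci.*, 66, 2003.

N. Ailon and B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.*, 39, 2009.

Anonymous. The sparse matrix-based random projection: An analysis of matrix sparsity for classification. Manuscript under review, n.d.

R. Arriaga and S. Vempala. An algorithmic theory of learning: Robust concepts and random projection. *Machine Learning*, 63, 2006.

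A. Bandeira, D. Mixon, and B. Recht. Compressive classification and the rare eclipse problem. arXiv:1404.3203, 2014.

T. Cai, R. Han, and A. Zhang. On the non-asymptotic concentration of heteroskedastic Wishart-type matrix. *Electron. J. Probab.*, 27, 2022.

P. Carmona and Y. Hu. Universality in Sherrington–Kirkpatrick's spin glass model. *Ann. Inst. H. Poincaré Probab. Statist.*, 42, 2006.

S. Chenakkod, M. Dereziński, X. Dong, and M. Rudelson. Optimal embedding dimension for sparse subspace embeddings. *STOC*, 2024. arXiv:2311.10680.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

A. Guionnet and O. Zeitouni. Concentration of the spectral measure for large matrices. *Electron. Commun. Probab.*, 5, 2000.

D. Heidary. SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978, 2026.

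K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 11, 1983.

A. Kabán and R. Durrant. Structure-aware error bounds for linear classification with the zero-one loss. arXiv:1709.09782, 2017.

D. Kane and J. Nelson. Sparser Johnson–Lindenstrauss transforms. *J. ACM*, 61, 2014.

M. Kapralov, V. Potluru, and D. Woodruff. How to fake multiply by a Gaussian matrix. *ICML*, 2016.

S. Korada and A. Montanari. Applications of the Lindeberg principle in communications and statistical learning. *IEEE Trans. Inf. Theory*, 57, 2011.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

P. Li, T. Hastie, and K. Church. Very sparse random projections. *KDD*, 2006.

P. McVay, T. Liu, and K. Narayanan. On linear separability under linear compression with applications to hard support vector machine. arXiv:2202.01118, 2022.

A. Montanari and B. Saeed. Universality of empirical risk minimization. *COLT*, 2022.

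S. Oymak and J. Tropp. Universality laws for randomized dimension reduction, with applications. *Information and Inference*, 7, 2018.

S. Paul, C. Boutsidis, M. Magdon-Ismail, and P. Drineas. Random projections for linear support vector machines. *ACM Trans. Knowl. Discov. Data*, 8, 2014.

Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 62, 1967.

D. Spielman and N. Srivastava. An elementary proof of the restricted invertibility theorem. *Israel J. Math.*, 190, 2012.

M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 81, 1995.

V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16, 1971.

## A Appendix

We work along arbitrary sequences of instances with $m\to\infty$, and "w.h.p." means with probability tending to one. Since the sequences are arbitrary, the conclusions are uniform over instances and may be applied conditionally. We use the following known results.

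**(F1) Gaussian facts** (Davidson & Szarek, 2001; Šidák, 1967). A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by $x$ in a given direction with probability at most $e^{-x^2/2}$. With probability at least $1-2e^{-x^2/2}$, the singular values of an $m\times d$ standard Gaussian matrix lie between $\sqrt m-\sqrt d-x$ and $\sqrt m+\sqrt d+x$. Every centered Gaussian vector satisfies $\Pr\{\|g\|_\infty\le x\}\ge\prod_l\Pr\{|g_l|\le x\}$.

**(F2) Convex concentration** (Talagrand, 1995). A convex 1-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by $x$ with probability at most $4e^{-x^2/16}$.

**(F3) Restricted invertibility** (Spielman & Srivastava, 2012, Theorem 2). Suppose $\sum_{i=1}^Nx_ix_i^\top=I_h$ and $0<\theta<1$. Then some set $S$ with $|S|\ge\lfloor\theta^2h\rfloor$ satisfies $\|\sum_{i\in S}a_ix_i\|\ge(1-\theta)\sqrt{h/N}\,\|a\|$ for all $a\in\mathbb R^S$.

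**(F4) Sparse embeddings** (Chenakkod et al., 2024, Theorem 1.2 and Section 3). For each $\theta>0$ there is $c>0$ as follows. Let $B$ be Bernoulli with $M\asymp m$ rows and $pm/\log^4m\to\infty$. If $H$ is a fixed subspace with $M\ge(1+\theta)\dim H$, then w.h.p.
$$c\sqrt M\|x\|\le\|Bx\|\le c^{-1}\sqrt M\|x\|\quad\text{for all }x\in H.$$
By appending rows, $\|B\Pi_V\|=O(\sqrt m)$ w.h.p. whenever $\dim V=O(m)$, with a constant independent of $p$.

**(F5) Gram matrices** (Cai et al., 2022, Corollary 3.3). Let an $M\times n$ matrix $Z$ have independent signs on a fixed support, with exactly $k$ entries per row and at most $s$ per column. Then
$$\mathbb E\|ZZ^\top-kI\|=O\big(\sqrt{k(s+\log M)}+s+\log M\big).$$

### A.1 Proof of Theorem 1

It suffices to fix $\varepsilon$ and show that the event in (2) holds w.h.p. along every sequence with $m\le n$ and $p\sqrt m\to\infty$. To reuse the argument for Theorem 3, our standing assumption is only

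$$m\le n,\qquad pm/\log^4m\to\infty.\tag{4}$$

For a subspace $W\subset\mathbb R^n$ and nonempty sets $T\subset W$ and $\mathcal V\subset S^{m-1}$, put

$$\mathcal D_W(A;\mathcal V,T)=\inf_{v\in\mathcal V,\ t\in T}\|\Pi_WA^\top v-t\|.$$

This function of $A$ is 1-Lipschitz in the Frobenius norm.

#### Step 1: Comparison for vectors with small coordinates

**Lemma 1.** *For all $C_1,\lambda\ge1$ and $\tau>0$ there is $\delta>0$ as follows. Suppose that $\dim W\le C_1m$, that $\|t\|\le C_1\sqrt m$ and $\|t\|_\infty\le\lambda$ on $T$, and that $\|v\|_\infty\le\delta\sqrt p$ on $\mathcal V$. Then, for $B$ with $m$ rows,*

$$\mathbb E\,\mathcal D_W(B;\mathcal V,T)^2\le12\,\mathbb E\,\mathcal D_W(G;\mathcal V,T)^2+\tau m.$$

*Proof.* We interpolate a free energy, following Carmona & Hu (2006) and Korada & Montanari (2011). The loss must have a gradient that is bounded coordinatewise, so it controls only part of the residual. A second integration by parts controls the rest.

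We choose parameters $\zeta,\beta,\sigma,\delta$ in that order, with $\delta\le1$. Constants $C$ may depend on $C_1,\lambda,\zeta,\beta,\sigma$, but not on $\delta$. Put $d=\dim W$ and $\pi_l=\|\Pi_We_l\|^2$, so that $\pi_l\le1$ and $\sum_l\pi_l=d$.

*The loss.* Let $K=W\cap[-\lambda,\lambda]^n$ and $h(q)=\max_{a\in K}a^\top q$. For $w\in W$, let $a_0(w)$ be the nearest point of $K$, and put

$$q_0=w-a_0,\qquad \psi=\tfrac12\|w\|^2-\tfrac12\|q_0\|^2 .$$

The maps $a_0$ and $q_0$ are 1-Lipschitz, $\nabla\psi=a_0$, and $h(q_0)=a_0^\top q_0$. Hence $\psi=\frac12\|a_0\|^2+h(q_0)$.

Almost everywhere, the derivative of $a_0$ is the orthogonal projector onto the directions of the smallest face of $K$ containing $a_0$. The codimension of that face in $W$ is at most the number of coordinates of $a_0$ equal to $\pm\lambda$. Since $\lambda\ge1$, this gives $\operatorname{div}q_0\le\|a_0\|^2\le2\psi$.

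Let $\Psi,a,q$ be the averages of $\psi,a_0,q_0$ at $w+\sigma g$, where $g$ is standard Gaussian on $W$. Then $\nabla\Psi=a\in K$, $a+q=w$, and $2\Psi\le\|w\|^2+\sigma^2d$. Moreover,

$$\|a\|^2\le2\Psi,\qquad h(q)\le\Psi,\qquad \operatorname{div}q\le2\Psi,\qquad h(q)\le a^\top q+\sigma^2d.\tag{5}$$

These follow by averaging and Jensen's inequality. The last also uses that $a_0(w+\sigma g)$ and $q_0(w+\sigma g)$ each have total variance at most $\sigma^2d$.

Along the direction $\Pi_We_l$, the first derivatives of $a_l$ and $q_l$ lie in $[0,\pi_l]$. Differentiating the Gaussian density shows that their second derivatives have magnitude at most $\pi_l/\sigma$.

*The free energy.* Let $\Omega$ be the product of a $\zeta$-net in $\mathcal V$ and a $\zeta\sqrt m$-net in $T$, so that $\log|\Omega|=O_{C_1,\zeta}(m)$. For $(v,t)\in\Omega$, evaluate $\Psi,a,q$ at $w=\Pi_WA^\top v-t$. Let $\langle\cdot\rangle$ denote the average over $\Omega$ with weights proportional to $e^{-\beta\Psi}$, and set

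$$F(A)=-\frac1\beta\log\Big(\frac1{|\Omega|}\sum_\Omega e^{-\beta\Psi}\Big).$$

Then $\langle\Psi\rangle\le F\le\min_\Omega\Psi+\beta^{-1}\log|\Omega|$.

Fix $(j,l)$, and write $\partial$ or a prime for differentiation in $A_{jl}$. Let $X=v_ja_l$ and $Y=v_jq_l$, so that $\partial F=\langle X\rangle$. For $Z\in\{X,Y\}$,

$$\partial\langle Z\rangle=\langle Z'\rangle-\beta\operatorname{Cov}(Z,X),$$

$$\partial^2\langle Z\rangle=\langle Z''\rangle-2\beta\operatorname{Cov}(Z',X)-\beta\operatorname{Cov}(Z,X')+\beta^2\big\langle(Z-\langle Z\rangle)(X-\langle X\rangle)^2\big\rangle .$$

We have $|X|\le\lambda\delta\sqrt p$, $|X'|,|Z'|\le v_j^2\pi_l$, and $|Z''|\le|v_j|^3\pi_l/\sigma$. The Cauchy–Schwarz inequality therefore gives

$$|\partial^2\langle Z\rangle|\le C\delta\sqrt p\,\langle v_j^2\pi_l+X^2+Z^2\rangle.\tag{6}$$

Changing $A_{jl}$ by at most $2p^{-1/2}$ changes $\Psi$ by at most $2\lambda\delta$, and changes $X$ and $Z$ by at most $2\delta|v_j|\pi_l$. It thus changes the right side of (6) by at most a factor $C$.

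For smooth $f$, Taylor expansion at zero gives

$$|\mathbb EB_{jl}f(B_{jl})-\mathbb Ef'(B_{jl})|\le\tfrac32p^{-1/2}\sup_{|x|\le p^{-1/2}}|f''(x)|.$$

Consequently, for $A=\sqrt sB+\sqrt{1-s}\,G$ with $0<s\le1$,

$$\big|s^{-1/2}\,\mathbb EB_{jl}\langle Z\rangle-\mathbb E\,\partial\langle Z\rangle\big|\le C\delta\,\mathbb E\langle v_j^2\pi_l+X^2+Z^2\rangle.\tag{7}$$

*Interpolation.* Apply (7) with $Z=X$, use exact integration by parts for $G$, and sum over $(j,l)$. This yields

$$\Big|\frac{d}{ds}\mathbb EF\Big|\le C\delta\,\big(d+\mathbb E\langle\|a\|^2\rangle\big)\le C\delta\,(m+\mathbb EF).$$

Passing to $\Omega$ increases the Gaussian distance by at most $\zeta(\|G\Pi_W\|+\sqrt m)$. Also $\mathbb EF(G)\le Cm$. Gronwall's inequality now gives

$$\mathbb EF(B)\le\mathbb E\,\mathcal D_W(G;\mathcal V,T)^2+O_{C_1}(\zeta^2m)+\frac{\sigma^2d}2+\frac{\log|\Omega|}\beta+C\delta m.\tag{8}$$

*The remaining residual.* Take $s=1$ and $Z=Y$. Let tildes denote an independent sample from the weights on $\Omega$. Since $\|v\|=1$,

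$$\sum_{j,l}\partial\langle Y\rangle=\langle\operatorname{div}q\rangle-\beta\langle q^\top a\rangle+\beta\big\langle(v^\top\tilde v)\,q^\top\tilde a\big\rangle\le2\langle\Psi\rangle+\beta\sigma^2d.$$

The inequality uses (5) and $(v^\top\tilde v)\tilde a\in K$. Since $-t,-a\in K$, we also have

$$\|q\|^2=q^\top(B^\top v-t-a)\le\sum_{j,l}B_{jl}v_jq_l+2\Psi.$$

Summing (7) therefore gives

$$\mathbb E\langle\|q\|^2\rangle\le4\,\mathbb EF(B)+\beta\sigma^2d+C\delta\big(m+\mathbb E\langle\|q\|^2\rangle\big).$$

For small $\delta$, the last term can be absorbed. Using $\|w\|^2\le2\|a\|^2+2\|q\|^2$, we obtain

$$\mathbb E\,\mathcal D_W(B;\mathcal V,T)^2\le12\,\mathbb EF(B)+2\beta\sigma^2d+C\delta m.$$

Insert (8), and choose successively $\zeta$ small, $\beta$ large, $\sigma$ small and $\delta$ small. □

#### Step 2: Removing the coordinate bounds

**Lemma 2.** *Assume (4). Let $\dim V\le C_1m$, and let $T\subset V$ satisfy $\|t\|\le C_1\sqrt m$ on $T$ and*

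$$\Pr\{\mathcal D_V(G;S^{m-1},T)=0\}\ge e^{-o(m)}.\tag{9}$$

*Suppose that either (a) $p\sqrt m\to\infty$, or (b) $\sup_T\|t\|_4^4=O(m)$. Then $\mathcal D_V(B;S^{m-1},T)/\sqrt m\to0$ in probability.*

*Proof.* As in Oymak & Tropp (2018), we split $T$ and treat a few columns separately. Fix a small $\eta>0$. Constants in $O(\cdot)$ depend only on $C_1$.

*Splitting $T$.* We use the standard proof of the dual Sudakov inequality (Ledoux & Talagrand, 1991). Let $\lambda\ge8$, let $\gamma$ be the law $N(0,\lambda\Pi_V)$, and put $K'=V\cap[-\lambda/2,\lambda/2]^n$. By (F1) and Chebyshev's inequality,

$$\gamma(K')\ge\prod_l\big(1-4\|\Pi_Ve_l\|^2/\lambda\big)\ge e^{-8\dim V/\lambda}.$$

Symmetry of $K'$ gives $\gamma(t+K')\ge e^{-\|t\|^2/(2\lambda)}\gamma(K')$. Take a maximal subset of $T$ with pairwise $\ell_\infty$ distances greater than $\lambda$. The corresponding translates of $K'$ are disjoint, so it has at most $e^{O(m/\lambda)}$ elements. Split $T$ into pieces within $\ell_\infty$ distance $\lambda$ of these elements.

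For a center $t^*$, the set $J=\{l:|t^*_l|>\lambda\}$ has size at most $C_1^2m/\lambda^2$. In case (a), split its piece further using an $\eta\sqrt m$-net for $t_J$, of size at most $(3C_1/\eta)^{|J|}$. In case (b) no further splitting is needed, because $\|t_J\|\le|J|^{1/4}\|t\|_4\le\eta\sqrt m$ for large $\lambda$.

Fix $\lambda$ so large that $|J|\le\eta^2m$ and there are at most $e^{\eta^2m/4}$ pieces. By (9), some piece $T_*$ has Gaussian distance zero with probability at least $e^{-\eta^2m/2}$. By (F1), its Gaussian distance has mean at most $\eta\sqrt m$ and is w.h.p. less than $2\eta\sqrt m$. For a fixed set $J$ and a fixed $\mu\in\mathbb R^J$ with $\|\mu\|\le C_1\sqrt m$,

$$\|t_J-\mu\|\le\eta\sqrt m,\qquad\|t_{J^c}\|_\infty\le2\lambda\qquad(t\in T_*).$$

In case (b), we take $\mu=0$.

Let $W=\{x_{J^c}:x\in V\}$ and $V'=V+\mathbb R^J=\mathbb R^J\oplus W$. Choose a unit vector $v$ and $t\in T_*$, as functions of $G\Pi_V$, with $\|\Pi_VG^\top v-t\|\le2\eta\sqrt m$. Given $G\Pi_V$, the vector $(\Pi_{V'}-\Pi_V)G^\top v$ is standard Gaussian in dimension at most $|J|$. Hence, w.h.p.,

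$$\|G_J^\top v-\mu\|\le5\eta\sqrt m,\qquad\|\Pi_WG_{J^c}^\top v-t_{J^c}\|\le4\eta\sqrt m.\tag{10}$$

*The columns in $J$.* Let $\delta$ be given by Lemma 1 for the parameters $C_1$, $2\lambda$ and $\tau=\eta^2$. Put $v_B=B_J\mu/m$. Independence of the rows gives

$$\mathbb E\|B_J^\top v_B-\mu\|^2\le\frac{\|\mu\|^2(|J|+1/p)}m=O(\eta^2m).$$

Also, $\|v_B\|^2$ has mean $\|\mu\|^2/m$ and variance $O(1/(pm))$. We claim that, with probability $1-O(\eta)-o(1)$,

$$\|B_J^\top v_B-\mu\|\le\sqrt{\eta m},\qquad\Big|\|v_B\|-\frac{\|\mu\|}{\sqrt m}\Big|\le\eta,\qquad\|v_B\|_\infty\le\frac{\delta\sqrt p}3.\tag{11}$$

The first two bounds follow from these moments. The third is trivial if $\mu=0$. Otherwise we are in case (a). Put $\theta=\mu/\|\mu\|$ and $\xi_j=\sqrt p\,(B_J\theta)_j$. For $s>0$,

$$\mathbb Ee^{s\xi_j}\le\exp\Big(p\sum_l(\cosh(s\theta_l)-1)\Big)\le\exp(pe^s).$$

Taking $e^s=e/p$ gives $\Pr\{|\xi_j|>x\}\le2e^e(p/e)^x$. We need this at $x=\delta p\sqrt m/(3C_1)$, which tends to infinity. If $p\le m^{-1/4}$, then $x\log(e/p)\ge\frac x4\log m$. Otherwise $x\ge\delta m^{1/4}/(3C_1)$. In both cases a union bound over $j$ proves the claim. This is the only use of $p\sqrt m\to\infty$.

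*A rotation.* Condition on a matrix $B_J$ satisfying (11). Let $E_G$ be the column span of $G_J$, and write $v=v_\parallel+v_\perp$ relative to $E_G$. Let $v_G\in E_G$ solve $G_J^\top v_G=\mu$. By (F1), the singular values of $G_J/\sqrt m$ are w.h.p. within $2\eta$ of one. Thus (10) and (11) give

$$\|v_\parallel-v_G\|=O(\eta),\qquad\big|\|v_G\|-\|v_B\|\big|=O(\eta).$$

Let $E_B$ be a $|J|$-dimensional space containing the columns of $B_J$. Using only $G_J$, $B_J$ and fresh randomness, choose an orthogonal matrix $\Gamma$ as follows. It maps $E_G$ onto $E_B$, aligning $v_G$ with $v_B$, and it is a uniformly random isometry from $E_G^\perp$ onto $E_B^\perp$. Then $G'=\Gamma G_{J^c}$ is standard Gaussian.

Let $v'$ be the unit vector in the direction of $v_B+\Gamma v_\perp$. We have $\|v_B+\Gamma v_\perp-\Gamma v\|=O(\eta)$, and hence $\|v'-\Gamma v\|=O(\eta)$. Moreover $B_J^\top\Gamma v_\perp=0$. Concentration on the sphere gives, w.h.p., $\|\Gamma v_\perp\|_\infty=O(\sqrt{\log m/m})=o(\sqrt p)$. For a suitable $C'=O(1)$, the vector $v'$ therefore lies w.h.p. in

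$$\mathcal V=\big\{u\in S^{m-1}:\ \|u\|_\infty\le\delta\sqrt p,\ \ \|B_J^\top u-\mu\|\le C'\sqrt{\eta m}\big\}.$$

This set depends only on $B_J$.

Put $T'=\{t_{J^c}:t\in T_*\}$. By (10) and $\|G'\Pi_W\|=O(\sqrt m)$, we have $\mathcal D_W(G';\mathcal V,T')=O(\eta\sqrt m)$ w.h.p. By (F1), its second moment is $O(\eta^2m)$.

The matrix $B_{J^c}$ is independent of $B_J$. Lemma 1 and Markov's inequality give $\mathcal D_W(B_{J^c};\mathcal V,T')\le\sqrt{\eta m}$ with probability $1-O(\eta)$. Restoring the coordinates in $J$, and projecting from $V'$ to $V$, we get

$$\mathcal D_V(B;S^{m-1},T)=O(\sqrt{\eta m})$$

with probability $1-O(\eta)-o(1)$. Since $\eta$ is arbitrary, the lemma follows. □

#### Step 3: Gaussian classifiers have few sensitive directions

Put $\alpha=\varepsilon/8$. Let $z_1,\dots,z_N\in\mathbb R^n$ be arbitrary, with $N\le C_0m$, and let $V$ be their span. Write

$$\operatorname{err}(w)=\#\{i:w^\top z_i\le0\}=\operatorname{err}(\Pi_Vw).$$

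Given constants $C_1\ge C_0$ and $\Lambda$, call $t\in V$ *stable* if $\|t\|\le C_1\sqrt m$ and there is a subspace $H(t)\subset V$, of dimension at most $(1+2\alpha)m$, such that

$$\operatorname{err}(t+\Delta)\le\operatorname{err}(t)+\Lambda\|\Delta\|^2\qquad\text{for all }\Delta\perp H(t).\tag{12}$$

**Lemma 3.** *There are $C_1$ and $\Lambda$, depending only on $\alpha$ and $C_0$, such that the following holds for large $m$ with probability at least $1-3e^{-m}$. Every vector $\Pi_VG^\top v$ with $v\in S^{m-1}$ is stable.*

*Proof.* Choose $C_1$ so that $\|G\Pi_V\|\le C_1\sqrt m$ except with probability $2e^{-m}$. Let $V_S=\operatorname{span}\{z_i:i\in S\}$, and consider the sets $S$ with $\dim V_S\ge(1+\alpha)m$. For a fixed unit vector $v$ and $c<1/4$, the Gaussian small-ball bound gives

$$\Pr\{\|\Pi_{V_S}G^\top v\|\le2c\sqrt m\}\le(4c)^{(1+\alpha)m}.$$

Take a union bound over $S$ and a $(c/C_1)$-net of the sphere. The total is at most $2^N(3C_1/c)^m(4c)^{(1+\alpha)m}$, which is below $e^{-m}$ for small $c$. Outside these events, every $t=\Pi_VG^\top v$ with $\|v\|=1$ satisfies

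$$\|\Pi_{V_S}t\|\ge c\sqrt m\qquad\text{whenever }\dim V_S\ge(1+\alpha)m.\tag{13}$$

Fix such a $t$. For each $i$ with $t^\top z_i>0$, put $u_i=z_i/(t^\top z_i)$, and let $Q=\sum_iu_iu_i^\top$. If $t+\Delta$ misclassifies one of these points, then $|\Delta^\top u_i|\ge1$. Thus there are at most $\Delta^\top Q\Delta$ new errors. So (12) holds when $H=H(t)$ is spanned by the eigenvectors of $Q$ with eigenvalues above $\Lambda$.

Suppose that $h=\dim H>(1+2\alpha)m$. Apply (F3) in $H$ to the vectors $Q^{-1/2}\Pi_Hu_i$, with $\theta^2=(1+1.5\alpha)/(1+2\alpha)$. We obtain $S$ with $(1+\alpha)m\le|S|\le h$ and

$$\Big\|\sum_{i\in S}a_iu_i\Big\|\ge(1-\theta)\sqrt{\Lambda h/N}\,\|a\|\qquad\text{for all }a.$$

In particular, $\dim V_S=|S|$. Since $t^\top\sum_{i\in S}a_iu_i=\sum_{i\in S}a_i\le\sqrt h\,\|a\|$, it follows that

$$\|\Pi_{V_S}t\|\le\frac{\sqrt{N/\Lambda}}{1-\theta}.$$

This contradicts (13) when $\Lambda>C_0/(c(1-\theta))^2$. □

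#### Step 4: Exact correction in the sensitive directions

From now on, $R$ and $B$ have $\lceil(1+\varepsilon)m\rceil$ rows.

**Lemma 4.** *Under (4), $R$ and $B$ can be coupled so that $\|(R-B)\Pi_V\|/\sqrt m\to0$ in probability.*

*Proof.* In row $j$, order the columns at random, assign random signs, and draw $k_j\sim\operatorname{Bin}(n,p)$. Let $R$ use the first $k$ positions and $B$ the first $k_j$. Given these counts, row $j$ of $R-B$ has $|k_j-k|$ uniformly placed entries with independent signs.

Fix $\gamma\in(0,1)$, and let $E$ be $\sqrt\gamma$ times a Bernoulli matrix of density $\gamma p$. Since $k\ge pm\gg\log m$, w.h.p. every $|k_j-k|$ is at most $\gamma k/2$, and every row of $E$ has at least $\gamma k/2$ nonzero entries. On this event we can couple $E=(R-B)+E'$, where $E'$ is conditionally symmetric. Hence

$$\Pr\{\|(R-B)\Pi_V\|>x\}\le2\Pr\{\|E\Pi_V\|>x\}+o(1).$$

By (F4), $\|E\Pi_V\|=O(\sqrt{\gamma m})$ w.h.p., and $\gamma$ is arbitrary. □

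**Lemma 5.** *Let $T$ satisfy the hypotheses of Lemma 2 and consist of stable vectors with $\operatorname{err}(t)\le\ell$. For every fixed $\tau>0$, w.h.p. some $v$ satisfies $\operatorname{err}(R^\top v)\le\ell+\tau m$. The same holds for $B$.*

*Proof.* Fix $\eta>0$, and let $T_0\subset T$ be an $\eta\sqrt m$-net of size $e^{O_\eta(m)}$. The constants $c_1,c_2,c_3,C_3,C_4$ below do not depend on $\eta$. Let $B_1$ consist of the first $\lceil(1+3\alpha)m\rceil$ rows of $B$. Let $B_2$ consist of the remaining rows, of which there are at least $4\alpha m$.

*Few small singular values, for all $t\in T_0$.* Put $r=\lfloor\alpha m\rfloor$, and fix $H=H(t)$ with $h=\dim H>r$. Let $f_i$ be the sum of the $i$ largest singular values of $B_1|_H$. By (F4), w.h.p. $f_h-f_{h-r}\ge c_1r\sqrt m$.

Each $f_i$ is a convex, $\sqrt{2m/p}$-Lipschitz function of the entries of $\sqrt pB_1$. As in Guionnet & Zeitouni (2000), we apply (F2). Both $f_h$ and $f_{h-r}$ are within $c_1r\sqrt m/8$ of their medians, except with probability $8e^{-c_2pm^2}$. It follows that, outside this event,

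$$f_h-f_{h-r}\ge\tfrac12c_1r\sqrt m .$$

Then fewer than $r$ singular values are below $c_1\sqrt m/2$. Since $pm\to\infty$, a union bound over $T_0$ applies. Thus w.h.p. every $H(t)$ splits orthogonally as $H_0\oplus H_1$, with $\dim H_0\le r$ and

$$\|B_1(x_0+x_1)\|\ge\tfrac12c_1\sqrt m\,\|x_1\|\qquad(x_0\in H_0,\ x_1\in H_1).\tag{14}$$

If $h\le r$, we simply take $H_0=H(t)$.

*Fresh rows.* Apply Lemma 2 to the first $m$ rows. W.h.p. there are $t\in T_0$ and a unit vector $v$ supported on those rows such that $\|\Pi_VB^\top v-t\|\le2\eta\sqrt m$. Put $H=H(t)$.

The corresponding $H_0$ depends only on $B_1$. By (F4), w.h.p. the smallest singular value of $B_2|_{H_0}$ is at least a constant times $\sqrt m$, and $\|B\Pi_V\|=O(\sqrt m)$. Therefore

$$\|x_0\|=O\big(\|B_2(x_0+x_1)\|/\sqrt m+\|x_1\|\big).$$

Combining this with (14) and Lemma 4, we have w.h.p.

$$\|Rx\|\ge c_3\sqrt m\,\|x\|\ \ (x\in H),\qquad\|R\Pi_V\|\le C_3\sqrt m,$$

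and $\Delta=\Pi_VR^\top v-t$ has norm at most $3\eta\sqrt m$.

*Correction.* The lower bound on $H$ provides $v'$ with $\Pi_HR^\top v'=\Pi_H\Delta$ and $\|v'\|\le3\eta/c_3$. Then

$$\Delta'=\Pi_VR^\top(v-v')-t$$

is orthogonal to $H$ and has norm at most $C_4\eta\sqrt m$. By (12),

$$\operatorname{err}(R^\top(v-v'))\le\ell+\Lambda C_4^2\eta^2m.$$

Choose $\eta$ so that $\Lambda C_4^2\eta^2\le\tau$. For $B$, omit the use of Lemma 4. □

#### Step 5: From samples to distributions

Draw $N=C_0m$ independent points $(x_i,y_i)$ from $P$, and let $\hat L$ be (1) for their empirical distribution. Affine classifiers in dimension at most $2m$ have VC dimension at most $2m+1$. For a large integer $C_0=C_0(\varepsilon)$, the inequality of Vapnik & Chervonenkis (1971), applied conditionally on the matrices, gives w.h.p.

$$|\hat L(G)-L_P(G)|\le\varepsilon/4,\qquad|\hat L(R)-L_P(R)|\le\varepsilon/4.$$

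Condition on the sample. Let $\ell$ be the least integer with $\Pr\{N\hat L(G)\le\ell\}\ge1/m$. Then $N\hat L(G)\ge\ell$ w.h.p., so it suffices to show that w.h.p. $N\hat L(R)\le\ell+\varepsilon N/2$.

This is immediate if a constant classifier makes at most $\ell$ errors. Otherwise, consider any classifier with at most $\ell$ errors. Perturb its intercept so that no sample point lies on its hyperplane; this creates no new errors. Both sides now contain sample points. Slide the hyperplane, without crossing a point, until it passes through a midpoint $\bar x=(x_i+x_j)/2$.

There are at most $N^2$ midpoints. So for one fixed $\bar x$, and the vectors $z_i=y_i(x_i-\bar x)$,

$$\Pr\{\operatorname{err}(G^\top v)\le\ell\text{ for some }v\in S^{m-1}\}\ge\frac1{mN^2}.$$

Let $T$ be the set of stable vectors with at most $\ell$ errors. By Lemma 3,

$$\Pr\{\Pi_VG^\top v\in T\text{ for some }v\in S^{m-1}\}\ge\frac1{mN^2}-3e^{-m}=e^{-o(m)}.\tag{15}$$

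Thus (9) holds, and case (a) of Lemma 2 applies. Lemma 5 with $\tau=\varepsilon/2$ supplies a vector $v$. With intercept $b=-v^\top R\bar x$, it makes at most $\ell+\varepsilon N/2$ errors. The same argument applies to $B$. □

### A.2 Proof of Property 1

Let $y$ and $\xi$ be fair signs and let $I$ be uniform on $\{1,\dots,n\}$, all independent. Put $x=\xi e_I+\delta y\mathbf 1$, with $\delta>0$ chosen below.

With probability at least $1-2^{-m}$, some row $r$ of $R$ has $r^\top\mathbf 1\ne0$. Use this row, multiplied by the sign of $r^\top\mathbf 1$, as the classifier. It is correct whenever $r_I=0$, and with probability at least $1/2$ otherwise. Hence $L_P(R)\le k/(2n)$.

Almost surely, any $m+1$ distinct columns $G_l$ of $G$, taken with any signs, are affinely independent. So for $(v,b)\ne0$, at most $2m$ of the $2n$ numbers $\pm v^\top G_l+b$ vanish. The $(2m+1)$-th smallest of their absolute values is continuous and positive on the unit sphere of pairs $(v,b)$. By compactness, there is $\delta(G)>0$ such that this value exceeds $\delta|v^\top G\mathbf 1|$ everywhere on the sphere whenever $\delta<\delta(G)$.

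In that case, for at least $2n-2m$ values of $(\xi,I)$, the prediction does not depend on $y$. Thus $L_P(G)\ge\frac12(1-m/n)$. Finally, choose $\delta$ so that $\Pr\{\delta<\delta(G)\}\ge1-2^{-m}$. □

### A.3 Proof of Theorem 2

If the theorem failed for some $C$, then taking $\varepsilon\to0$ would give a sequence of counterexamples with

$$m\to\infty,\qquad n/m\to\infty,\qquad M/m\to1,\qquad\kappa:=mp^2\le C^2,$$

where $M$ is the number of rows of $R$. It suffices to find, along a subsequence, distributions for which $L_P(R)-L_P(G)$ is w.h.p. at least a positive constant.

In both cases below, $y$ is a fair sign. We use that the support indicators of $R$ are negatively associated (Joag-Dev & Proschan, 1983). That is, increasing functions of disjoint sets of these indicators have nonpositive covariance.

**Case 1: $mp\le\frac12\log m$.** Each column is zero with probability $(1-p)^M\ge m^{-0.6}$ for large $m$. By negative association, the probability that none of the first $m$ columns is zero is at most $(1-m^{-0.6})^m\to0$.

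On the first $m$ coordinates, let $x=y\mathbf 1+m(g-\bar g\mathbf 1)$. Here $g$ is standard Gaussian and $\bar g$ is the average of its entries. Set the other coordinates to zero. The row space of $G$ almost surely contains a vector equal to $\mathbf 1$ on the first $m$ coordinates, so $L_P(G)=0$.

If $w\in\mathbb R^m$ has a zero coordinate, then $\|w-\bar w\mathbf 1\|\ge|\bar w|$. The score of $w$ then has class means $\pm m\bar w$ and standard deviation at least $m|\bar w|$. Hence $L_P(R)\ge\Phi(-1)$ w.h.p.

**Case 2: $mp>\frac12\log m$.** Now $k\gg mp+\log n$, so w.h.p. every column has $o(k)$ nonzero entries. Write $R=(r,R')$, where $r$ is the first column, and put $n'=n-1$. W.h.p. $\|r\|^2\sim m$. Applying (F5) conditionally on the support gives, w.h.p.,

$$\|R'R'^\top/n'-I\|=o(1).\tag{16}$$

*The distribution.* Put $\omega=1/(\kappa n')$, which tends to zero because $\kappa n=mpk$. Let $\chi_l$ equal $\pm1$ with probability $\omega/2$ each, and zero otherwise. Let $g_l$ be standard normal, with all these variables independent of each other and of $y$. For a small constant $\rho>0$, define

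$$x_1=\frac{3y}{\sqrt m},\qquad x_l=\frac{g_l}{\sqrt{n'}}+\rho\sqrt\kappa\,\chi_l\quad(l\ge2).$$

For $u\in\mathbb R^{n'}$, put $[u]_j=\frac1{n'}\sum_lu_l^j$ and $X_u=\sqrt\kappa\sum_lu_l\chi_l$. Taking expectations over $\chi$, we have $\mathbb EX_u^2=[u]_2$. When $[u]_2=1$,

$$\mathbb EX_u^4=3+(1-3\omega)\kappa[u]_4,\qquad\mathbb EX_u^6\le15+15\kappa[u]_4+\kappa^2[u]_6.\tag{17}$$

A classifier with weights $(w_1,u)$, normalized by $[u]_2=1$, and intercept $b$ has error

$$\mathcal E(a,b,X_u)=\frac12\sum_\pm\mathbb E\,\Phi(-a\pm b+\rho X_u),\qquad a=\frac{3w_1}{\sqrt m}.$$

Below, constants in $O(\cdot)$ depend only on $C$, and statements about the matrices hold w.h.p.

*Two reference classifiers.* For $G$, take $v$ along its first column. Then $a=3+o(1)$, and before normalization $u$ is standard Gaussian. By (17), the resulting variable $X_G$ satisfies

$$\mathbb EX_G^4=3+3\kappa+o(1),\qquad\mathbb EX_G^6=O(1).$$

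For $R$, take $v^0=r/\|r\|$ and $u^0=R'^\top v^0$. Condition on $r$, which has $s\sim mp$ nonzero entries. Then $u^0_l$ is $(ps)^{-1/2}$ times a sum of $N_l$ independent signs. Here $N_l\sim\operatorname{Bin}(s,p')$, with $p'=(k-1)/n'\sim p$. Therefore

$$\mathbb E(u^0_l)^4=\frac{sp'+3s(s-1)p'^2}{(ps)^2}\sim\frac1\kappa+3,\qquad\mathbb E(u^0_l)^{2j}=O(\kappa^{1-j})\quad(1\le j\le6).$$

Given the supports, the $u_l^0$ are independent, and their even moments increase with $N_l$. By negative association, even powers of distinct coordinates have nonpositive covariance. So for $j=2,3$, the variance of $\kappa^{j-1}[u^0]_{2j}$ is $O(1/(\kappa n'))=o(1)$.

By (16), $[u^0]_2=1+o(1)$. Rescale $u^0$ so that $[u^0]_2=1$, and put $X_0=X_{u^0}$. Then (17) gives

$$\mathbb EX_0^4=4+3\kappa+o(1),\qquad\mathbb EX_0^6=O(1).$$

Define

$$f(x)=\tfrac12\big[\Phi(-3+x)+\Phi(-3-x)\big]-\Phi(-3)-\tfrac12\Phi''(-3)x^2.$$

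For all real $x$, we have $f'(x)=O(|x|^3)$, $f''(x)=O(1)$ and $f(x)=c_4x^4+O(x^6)$, where $c_4=\frac34\Phi'(3)>0$. For symmetric $X$ of variance one,

$$\mathcal E(3,0,X)=\Phi(-3)+\tfrac12\Phi''(-3)\rho^2+\mathbb Ef(\rho X).$$

The fourth moments of $X_0$ and $X_G$ differ by $1+o(1)$. Consequently,

$$L_P(G)\le\mathcal E(3,0,X_0)-c_4\rho^4+O(\rho^6)+o(1).\tag{18}$$

*Retraining does not close the gap.* Consider any classifier $(v,b)$ for $R$. If $v=0$, its error is at least $1/2$. Otherwise, normalize it so that $u=R'^\top v$ has $[u]_2=1$. Put

$$\eta^2=[u-u^0]_2=\mathbb E(X_u-X_0)^2.$$

By (16), $a=3-\frac32\eta^2+o(1)$, uniformly in $v$.

If $a\le2$ or $|b|\ge1$, the error is at least $\frac12\Phi(-2)-O(\rho^2)-o(1)$. For small $\rho$, this exceeds $\mathcal E(3,0,X_0)=\Phi(-3)+O(\rho^2)$.

In the remaining range, $\Phi'(-a\pm b)$ and $\Phi''(-a\pm b)$ are bounded below by a positive constant. For small $\rho$, this remains true after averaging over the shift $\rho X_u$. Thus $\mathcal E$ is even and convex in $b$, and for an absolute constant $c>0$,

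$$\mathcal E(a,b,X_u)\ge\mathcal E(a,0,X_u)\ge\mathcal E(3,0,X_u)+c\eta^2-o(1).$$

Taylor's theorem, the Cauchy–Schwarz inequality and $\mathbb EX_0^6=O(1)$ give

$$\mathbb Ef(\rho X_u)\ge\mathbb Ef(\rho X_0)-O(\rho^4\eta)-O(\rho^2\eta^2).$$

Combining these two bounds and minimizing over $\eta$, we obtain

$$L_P(R)\ge\mathcal E(3,0,X_0)-O(\rho^8)-o(1).$$

Together with (18), this yields $L_P(R)-L_P(G)\ge c_4\rho^4/2$ w.h.p., for a sufficiently small $\rho=\rho(C)$. □

### A.4 Proof of Theorem 3

It suffices to prove that the stated event holds w.h.p. under (4). Repeat Step 5 of Appendix A.1, with $RUD$ in place of $R$, up to (15). On the event in (15), choose measurably a vector $t(G)\in T$ of the form $\Pi_VG^\top v$ with $\|v\|=1$.

For fixed $t\in T$, each coordinate of $UDt$ is a sum with independent signs and variance at most $2\|t\|^2/n$. Hence

$$\mathbb E_D\|UDt\|_4^4\le12\|t\|^4/n\le12C_1^4m.$$

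Fix a large constant $C_2$ and apply Markov's inequality twice. With probability at least $1-24C_1^4/C_2$ over $D$, the bound $\|UD\,t(G)\|_4^4\le C_2m$ has conditional probability at least $1/2$ given the event in (15).

Fix such a $D$, and put

$$z_i'=UDz_i,\qquad V'=UDV,\qquad T'=\{UDt:\ t\in T,\ \|UDt\|_4^4\le C_2m\}.$$

Stability and error counts are invariant under this rotation. By rotation invariance of $G$, the set $T'$ satisfies (9) in $V'$. It also satisfies condition (b) of Lemma 2.

Lemma 5 with $\tau=\varepsilon/2$ therefore gives, w.h.p., a vector $v$ such that $v^\top RUDz_i\le0$ for at most $\ell+\varepsilon N/2$ indices $i$. As in Step 5, this implies $L_P(RUD)\le L_P(G)+\varepsilon$ with probability at least $1-24C_1^4/C_2-o(1)$. Since $C_2$ is arbitrary, the theorem follows. □
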